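# Risk-Proof Price Experimentation: The Limits of Learning by Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

Dance and Zoeter's learning by lottery extends to risk-averse buyers through insurance, with no loss of revenue. We ask what survives for arbitrary risk attitudes. Consider a unit-demand buyer who may report any valuation in $\mathbb R_+^n$. Call a mechanism *risk-proof* if participating and reporting truthfully is optimal for every increasing utility of surplus. We show that risk-proof mechanisms earn at most $n$ times the revenue of posted prices, whereas unrestricted lotteries can gain an unbounded factor. The bound is nearly tight: for suitable correlated valuations, a risk-proof lottery gains a factor $\Omega(n/\log\log n)$. If the buyer's highest value lies in $[1,H]$ and $n$ is unrestricted, the supremum of the gain is exactly $1+\ln H$. With nonnegative payments, no gain is possible for two items, but a gain is possible for three. These bounds carry over to Bayesian learning from distinct buyers.

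## 1 INTRODUCTION

We consider a seller who uses lotteries to learn about buyers while selling to them. Dance and Zoeter [1] give lotteries two jobs. Their *Schrödinger price experiment (SPE)* superposes posted prices so that one choice reveals more about a valuation. Their *hopeful mechanism (HM)* also uses lotteries to earn more from several items. The first job is now well understood for one item, where two menu options match the regret of full feedback up to logarithms [2]. The second can be worth far more. For four or more items, lotteries can beat prices by an arbitrarily large factor [3, Theorem 3.5]; see also [4].

The value of a lottery depends on the buyer's attitude to risk. Section 3.1 of [1] deals with concave utilities by insuring the buyer. Dughmi and Peres [5] prove that this works for every mechanism that is truthful in expectation. Neither argument covers a buyer who sometimes likes a gamble. We ask how far the guarantee can be extended to such buyers.

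Truthfulness for all attitudes amounts to first-order stochastic dominance, as in Gibbard's work on voting [6]. Hoefer, Kesselheim and Vöcking [7] show that it does not restrict the implementable allocations in binary single-parameter domains. Pomatto, Strack and Tamuz [8] obtain it for strictly incentive compatible mechanisms with finitely many types by adding noise to payments, although noise may deter a risk-averse buyer from participating. Such mechanisms need not be mixtures of deterministic ones [9]. To our knowledge, their multi-item revenue has not been compared with that of prices when participation must also hold for every attitude. Finite gaps are known under different restrictions, such as repeated purchases [3, 10] and monotone payments for additive buyers [11].

### Contributions

In Section 2 we define risk-proof mechanisms and build a family of them from submodular functions. One of these beats every SPE with three items.

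In Section 3 we prove that risk-proof mechanisms gain at most a factor $n$ over prices, even if the seller may pay the buyer. Hence no replacement for insurance that is risk-proof can retain a fixed fraction of HM's revenue, already for four items. Section 3.1 examines what happens when the participation constraint is weakened or the set of reports is restricted.

Our main construction, in Section 4, gains a factor $\Omega(n/\log\log n)$. We do not close the remaining factor $\log\log n$. A second construction extracts almost all of the surplus on instances where item prices do essentially no better than one common price. It gives the exact constant $1+\ln H$.

Finally, Section 5 transfers the bounds to learning.

## 2 GREEDY LOTTERIES

**Model Definition.** There are $n$ items, indexed by $[n]$, and index $0$ means no item. A buyer has a valuation $v\in\mathbb R_+^n$, and $v_0:=0$. An *outcome* $(i,x)$ gives item $i$ for payment $x\in\mathbb R$, and so yields surplus $v_i-x$. A *mechanism* measurably assigns to each report $v$ a distribution $L_v$ over outcomes. Payments are integrable, with mean $p(v)$. As in [1], the buyer reports only a valuation. Payments may be random or negative, so insurance is allowed.

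An *attitude* is a bounded, strictly increasing function $C$, and the buyer maximizes $\mathbb E\,C(v_i-x)$. A mechanism is *risk-proof* if, for every attitude, a truthful report is at least as good as any other report and as walking away. By the usual characterization of stochastic dominance, this is equivalent to the following constraints, for all $v,v'\in\mathbb R_+^n$ and $t\in\mathbb R$:

- **IC** $\quad L_v(v_i-x\ge t)\ \ge\ L_{v'}(v_i-x\ge t)$.
- **IR** $\quad L_v(v_i-x\ge 0)=1$.

For a valuation distribution $D$, let $\mathrm{RP}(D)$ be the supremum of $\mathbb E\,p(v)$ over risk-proof mechanisms. Let $\mathrm{Price}(D)$ be the supremum over price vectors $q\in[0,\infty]^n$, with ties broken in the seller's favour. Let $\mathrm{Lot}(D)$ be the supremum over lottery menus for a risk-neutral buyer.

For a scalar $X\ge0$, put $R(X):=\sup_{q\ge0} q\,\mathbb P(X\ge q)$. Offering one item, or all items at one price, shows that
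$$\mathrm{Price}(D)\ge R(v_i),\qquad \mathrm{Price}(D)\ge R(\max_i v_i).\tag{1}$$

We implement an SPE by drawing a random price vector and selling the reported best option at its realized price. This is risk-proof, but it earns at most $\mathrm{Price}(D)$.

**Greedy Lottery (GL).** Write $e_i$ for a unit vector, $1_S$ for the indicator vector of $S$, and $\Delta_iG(a):=G(a+e_i)-G(a)$. Give each item $i$ prices $0<x_{i1}<\dots<x_{iK}$, and call $(i,x_{ik})$ an *offer*. Let $G:\{0,\dots,K\}^n\to[0,1]$ satisfy
$$G(0)=0,\qquad \Delta_iG\ge0,\qquad \Delta_i\Delta_jG\le0\quad(i\ne j).\tag{2}$$

Given a report, list the offers with nonnegative reported surplus in decreasing order of that surplus, breaking ties in a fixed way. Start from $a=0$. When the next offer concerns item $i$, give it probability $\Delta_iG(a)$ and increase $a_i$ by one. The remaining probability goes to the outcome $(0,0)$. The following is Edmonds' greedy argument [12] in this setting.

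**Lemma 1** *Every GL is risk-proof.*

*Proof.* IR is immediate, and it implies IC for $t\le0$. For $t>0$, let $b_i:=|\{k:v_i-x_{ik}\ge t\}|$. A truthful report lists these offers first, so together they receive probability $G(b)$.

Under any report, let $a$ be the state when an offer $(i,x_{ik})$ with $k\le b_i$ is reached. Then $a$ agrees in coordinate $i$ with the componentwise minimum $a\wedge b$. By (2), the offer receives at most $\Delta_iG(a\wedge b)$. All other offers leave $a\wedge b$ unchanged, so these bounds telescope to at most $G(b)$. □

**Three Items.** Offer each of three items at prices 1 and 2, and take $G(a)=\min\{a_1+a_2+a_3,2\}/2$. Thus the buyer names their two best offers and a fair coin picks one.

Suppose half of the buyers value a uniformly random pair of items at 1, and the other half value one uniformly random item at 2. All other values are zero. These buyers pay $1$ and $3/2$ on average, so the GL earns $5/4$.

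For posted prices, moving prices in $[0,1]$ to 1 and all others to 2 loses nothing. With $0,1,2,3$ items priced at 1, the revenues are $1,7/6,7/6,1$. Hence $\mathrm{RP}(D)\ge5/4>7/6=\mathrm{Price}(D)$.

## 3 LIMITS OF RISK-PROOF SELLING

A truthful report must maximize the probability of reaching every surplus level at once. This forces all buyers to draw their payments for an item from one common measure.

**Lemma 2** *If a mechanism satisfies IC, then for each $i\in[n]$ there is a measure $\rho_i$ on $\mathbb R$, of mass at most one, such that $L_v(\{i\}\times B)\le\rho_i(B)$ for all $v$ and all Borel sets $B$.*

*Proof.* We work in $\mathbb R^{n+1}$, with coordinates $0,\dots,n$ and all-ones vector $\mathbf 1$. Define
$$U(w):=\{(j,x):x\le w_j\},\qquad \Gamma(w):=\sup_vL_v(U(w)).$$
IC says that $L_v$ attains this supremum at every point of the line $\{v-t\mathbf 1:t\in\mathbb R\}$.

Fix $i$ and put $\bar e:=\mathbf 1-e_i$. Since $\Gamma$ is nondecreasing, $\Gamma(w-s\bar e)$ has a limit as $s\to\infty$, and the limit depends only on $w_i$. Call it $r(w_i)$. The function $r$ is nondecreasing with values in $[0,1]$.

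Fix $v$, $y\in\mathbb R$ and $h>0$. For $k=0,1,\dots$, set
$$w^k:=v-(v_i-y)\mathbf 1-kh\bar e,\qquad \delta_k:=\Gamma(w^k+he_i)-\Gamma(w^k).$$
As $L_v$ attains $\Gamma$ at $w^0$, we have $L_v(\{i\}\times(y,y+h])\le\delta_0$.

Now consider the valuation $v':=v+(k+1)he_i$. Its line contains both $w^{k+1}$ and $w^{k+1}+h\mathbf 1=w^k+he_i$. The sets $U$ at these two points are the intersection and the union of $U(w^k)$ and $U(w^{k+1}+he_i)$. Additivity of $L_{v'}$ therefore gives
$$\Gamma(w^{k+1})+\Gamma(w^k+he_i)\le\Gamma(w^k)+\Gamma(w^{k+1}+he_i).$$
That is, $\delta_k\le\delta_{k+1}$. Letting $k\to\infty$ yields
$$L_v(\{i\}\times(y,y+h])\le r(y+h)-r(y).$$
Taking right limits in $y$, we may replace $r$ by its right-continuous version. Its Stieltjes measure $\rho_i$ dominates on half-open intervals, and hence on Borel sets. □

**Theorem 1** *For every distribution $D$ on $\mathbb R_+^n$,*
$$\mathrm{RP}(D)\le\sum_{i=1}^nR(v_i)\le n\,\mathrm{Price}(D).$$

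*Proof.* By IR, the payment is at most $v_i$ when item $i$ is delivered, and at most zero when nothing is delivered. Lemma 2 gives $p(v)\le\sum_i\int_{[0,v_i]}x\,\rho_i(dx)$. Therefore
$$\mathbb E\,p(v)\le\sum_i\int_{[0,\infty)}x\,\mathbb P(v_i\ge x)\,\rho_i(dx)\le\sum_iR(v_i).$$
Now apply (1). □

For $n=4$, the ratio $\mathrm{Lot}(D)/\mathrm{Price}(D)$ is unbounded over finitely supported $D$ [3, Theorem 3.5]. So $\mathrm{Lot}(D)/\mathrm{RP}(D)$ is unbounded too. Accommodating concave utilities is free, but accommodating all attitudes can cost an arbitrarily large factor.

The next result shows that the example in Section 2 uses as few items as possible among mechanisms that never pay the buyer.

**Theorem 2** *For two items, a risk-proof mechanism with nonnegative payments earns at most $\mathrm{Price}(D)$.*

*Proof.* For $w\in\mathbb R^2$, let $\Gamma(w):=\sup_vL_v(i\ge1,\ x\le w_i)$. Outcomes with $i=0$ never give positive surplus. So $L_v$ attains $\Gamma$ at $v-t\mathbf 1$ for every $t>0$, where now $\mathbf 1=(1,1)$.

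Given $w$ and $h>0$, take $v=w+t\mathbf 1$ with $t$ large. This single distribution attains $\Gamma$ on the whole segment from $w$ to $w+h\mathbf 1$. Hence the monotone function $\Gamma$ is right-continuous, and
$$\Gamma(w)+\Gamma(w+h\mathbf 1)\le\Gamma(w+he_1)+\Gamma(w+he_2).$$
Tiling extends this inequality from squares to rectangles of rational aspect ratio, and right-continuity extends it to all rectangles. Also, $\Gamma$ takes values in $[0,1]$, is constant in $w_i$ for $w_i<0$, and vanishes when both coordinates are negative. Thus $1-\Gamma$ is a joint survival function: there is a random $Q\in[0,\infty]^2$ with $1-\Gamma(w)=\mathbb P(Q_1>w_1,Q_2>w_2)$.

Put $u_Q(v):=\max\{0,v_1-Q_1,v_2-Q_2\}$. The buyer's expected surplus is
$$u(v)=\int_0^\infty\Gamma(v-t\mathbf 1)\,dt=\mathbb E\,u_Q(v).$$
For $\lambda>1$, a buyer with valuation $\lambda v$ gains no expected surplus by reporting $v$. Therefore
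$$p(v)\le\frac{u(\lambda v)-\lambda u(v)}{\lambda-1}=\mathbb E\,\frac{u_Q(\lambda v)-\lambda u_Q(v)}{\lambda-1}.$$
The last quotient is bounded in absolute value by $\max_iv_i$. As $\lambda\downarrow1$ it tends to the payment of $v$ under prices $Q$, with ties favouring the seller. So the random prices $Q$ earn at least $p(v)$ from every $v$. □

### 3.1 Relaxing the Constraints

Theorem 1 needs participation for every attitude. To show this we use the idea of noisy payments from [8], with a construction that covers all of $\mathbb R_+^n$.

**Lemma 3** *For every finitely supported $D$ and $\epsilon>0$, some mechanism satisfies IC, gives every valuation nonnegative expected surplus, and earns at least $\mathrm{Lot}(D)-\epsilon$.*

*Proof.* Take an optimal finite menu of lotteries $(z,p)$, including the null option, where $z$ is a distribution on $\{0,\dots,n\}$. Multiply all prices by $1-\gamma$ for a small $\gamma>0$. Adding the two optimality inequalities shows that every risk-neutral best choice now pays at least $1-\gamma$ times what that buyer paid before.

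For this menu and $\lambda>0$, define
$$g(v):=\max_{(z,p)}\frac1\lambda\ln\sum_iz_i\exp(\lambda(v_i-p))\ \ge0.$$
On report $v'$, take a maximizer $(z,p)$ for $v'$ and deliver $i$ with probability $z_i\exp(\lambda(v'_i-p-g(v')))$. Charge $v'_i-g(v')+1/\lambda-N$, where $N$ is an independent exponential variable of mean $1/\lambda$.

A buyer with valuation $v$ gets surplus $Y+N-1/\lambda$, where $Y:=v_i-v'_i+g(v')$. We have $\mathbb E\exp(\lambda Y)=\sum_iz_i\exp(\lambda(v_i-p))\le\exp(\lambda g(v))$. Hence
$$\mathbb P(Y+N\ge t)=\mathbb E\min\{1,\exp(\lambda(Y-t))\}\le\min\{1,\exp(\lambda(g(v)-t))\},$$
with equality when $v'=v$. This proves IC, and the truthful expected surplus is $g(v)\ge0$.

For each $v$ in the support and all small $\lambda$, the maximizer is a risk-neutral best choice. The expected payment differs from its price by $o(1)$ as $\lambda\to0$. □

Alternatively, a seller might know that valuations lie in a set $\mathcal V$ and impose the constraints only there. With nonnegative payments the gain stays finite, but it can be exponential. The example below adapts the exponential gap for risk-neutral buyers in [3, Theorem 3.4] and [4].

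**Theorem 3** *Suppose that $D$ is supported on $\mathcal V\subseteq\mathbb R_+^n$, that reports and the constraints IC and IR are restricted to $\mathcal V$, and that payments are nonnegative. Then revenue is at most $n2^n\,\mathrm{Price}(D)$. For each $n\ge2$, it can be at least $n^{-2}\binom n{\lfloor n/2\rfloor}\mathrm{Price}(D)>0$.*

*Proof.* For $S\subseteq[n]$, let $r_S(y):=\sup_{v\in\mathcal V}L_v(i\in S,\ x\le y)$. Fix $v\in\mathcal V$, put $M:=\max_iv_i$, and let $0<y\le M$.

Consider an outcome $(i,x)$ with $ny<x\le v_i$. Start from $t=v_i$. While some item has a value in $[t-y,t)$, lower $t$ to that value. This stops with $t\ge v_i-(n-1)y>y$. Let $S:=\{j:v_j\ge t\}$. Our outcome delivers an item of $S$ with surplus below $t-y$.

IR gives $L_v(\text{item in }S)\le r_S(M)$, and IC gives $L_v(\text{surplus}\ge t-y)\ge r_S(y)$. The second event is contained in the first, since payments are nonnegative and no value lies in $[t-y,t)$. Our outcome lies in their difference, and $S$ determines $t$. Thus $L_v(x>ny)\le\sum_S(r_S(M)-r_S(y))$.

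Put $q_S(s):=\inf\{y\ge0:r_S(y)\ge s\}$. Integrating over $y$ gives
$$p(v)\le n\sum_S\int_0^{r_S(M)}q_S(s)\,ds.$$
Whenever $s\le r_S(M)$ we have $q_S(s)\le M$. So each integral has expectation at most $R(\max_iv_i)$, and (1) gives the upper bound.

For the example, let $h:=\lfloor n/2\rfloor$ and list the $h$-subsets of $[n]$ as $S_1,\dots,S_N$. Valuation $2^k1_{S_k}$ has probability $2^{-k}$. The remaining probability is on valuation $0$, which gets $(0,0)$. Report $k$ receives a uniform item of $S_k$, and pays $2^k$ with probability $1/h$ and otherwise nothing.

Truth gives surplus $2^k$ with probability $1-1/h$, and zero otherwise. Any other report gives surplus at most $2^k$, and gives positive surplus with probability at most $1-1/h$. So IC and IR hold, and the revenue is $N/h$. Under posted prices each item earns at most 2, so $\mathrm{Price}(D)\le2n$. □

## 4 LOTTERIES THAT APPROACH THE LIMITS

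### 4.1 Many Items

To approach Theorem 1, each item must earn almost what it would earn alone. As in [3, 4], we put buyers on widely separated scales and give each scale the same potential revenue. Each buyer also accepts a random half of the items, so a few cheap posted prices spoil nearly all higher scales. The task is to find one submodular function under which every scale still pays.

Set
$$K:=n^8,\qquad \ell:=2\log_2(4n^2K),\qquad m:=\lceil\ell\rceil\,\lceil\log_2n\rceil,\qquad O:=[n]\times[K].$$
We will choose sets $F_{os}\subseteq[n]$ for $o\in O$ and $s\in[m]$. Let $f_o(T)$ be 1 if $T\subseteq F_{os}$ for some $s$, and 0 otherwise. Note that $f_o$ is nonincreasing in $T$. Define
$$g(t):=1-(1-2^{-t})^m,\qquad \eta_j(k,T):=\frac1K\sum_{k'=1}^k\big(f_{(j,k')}(T)-g(|T|)\big).$$

**Lemma 4** *For all large $n$, the sets $F_{os}$ can be chosen so that:*

*(a) $|\eta_j(k,T)|\le1/(4n^3)$ for all $j,k,T$;*

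*(b) if $A\subseteq[n]$, $B\subseteq O$ and $|A|=|B|=b\ge1$, then at most $3mb2^{-b/2}+\ell$ pairs $(o,s)\in B\times[m]$ have $F_{os}\cap A=\emptyset$.*

*Proof.* Choose the sets independently and uniformly. Then $\mathbb Ef_o(T)=g(|T|)$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $2nK2^n\exp(-n^2/8)$, which tends to zero.

For fixed $A$ and $B$, the count in (b) is binomial with mean $\mu=mb2^{-b}$. Put $y:=3mb2^{-b/2}+\ell$. The Chernoff bound shows that the count exceeds $y$ with probability at most
$$(3\mu/y)^y\le2^{-b\ell/2}=(4n^2K)^{-b}.$$
There are at most $(n^2K)^b$ choices of $(A,B)$. So (b) fails with probability at most $\sum_{b\ge1}4^{-b}=1/3$. □

Fix such sets. We want the $k$th increment of item $j$ to be large whenever the other items already listed all lie in one of the sets $F_{(j,k)s}$. These demands vary wildly with $k$. The next lemma meets all of them at a cost that depends only on their average $g$. It does so by adding a rapidly oscillating term to a multilinear extension [13].

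**Lemma 5** *Let $Z:=2\log_2m+7$. There is a function $G$ with values in $[0,1]$ that satisfies (2) and has the following property. If $a_j=k-1$ and $\{i\ne j:a_i>0\}\subseteq F_{(j,k)s}$ for some $s$, then $\Delta_jG(a)\ge1/(KZ)$.*

*Proof.* For $a\in\{0,\dots,K\}^n$, let $W$ be a random set containing each $i$ independently with probability $a_i/K$. Put $c(t):=2g(t)+(n-t)/n^2$ and
$$\Phi(a):=\mathbb E\sum_{t=0}^{|W|-1}c(t)+\sum_{j=1}^n\mathbb E\,\eta_j(a_j,W\setminus\{j\}).$$
Clearly $\Phi(0)=0$. Increasing $a_j$ by one increases $\mathbb P(j\in W)$ by $1/K$.

*First differences.* Let $T:=W\setminus\{j\}$, so $|T|\le n-1$. By Lemma 4(a), the terms $\eta_l$ with $l\ne j$ contribute at most $2n/(4n^3)$ in absolute value to $K\Delta_j\Phi$. Hence
$$K\Delta_j\Phi(a)\ge\mathbb E\big[c(|T|)+f_{(j,a_j+1)}(T)-g(|T|)\big]-\frac1{2n^2}\ge\mathbb E\,f_{(j,a_j+1)}(T).\tag{3}$$
The right side is nonnegative, and it equals 1 under the condition in the lemma.

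*Mixed differences.* Let $i\ne j$ and $t:=|W\setminus\{i,j\}|$. Put $\sigma:=\mathbb E[g(t)-g(t+1)]$. The contributions to $K^2\Delta_i\Delta_j\Phi(a)$ are as follows.

- The first sum contributes $\mathbb E[c(t+1)-c(t)]=-2\sigma-n^{-2}$.
- The term $\eta_j$ contributes $\sigma$ plus the expected change in $f_{(j,a_j+1)}$ when $i$ is added to $W\setminus\{i,j\}$. That change is nonpositive, so the contribution is at most $\sigma$.
- Likewise, the term $\eta_i$ contributes at most $\sigma$.
- Each other $\eta_l$ contributes the expectation of a signed sum of four of its values, which is at most $n^{-3}$.

The total is nonpositive.

*Normalization.* Since $g(t)\le\min\{1,m2^{-t}\}$, we have $\sum_{t\ge0}g(t)\le\log_2m+3$. Therefore
$$\Phi(K,\dots,K)\le2\log_2m+6+\frac{n+1}{2n}+\frac1{4n^2}\le Z.$$
Take $G:=\Phi/Z$. □

**Theorem 4** *For all large $n$ there is a finitely supported $D$ with $\mathrm{Price}(D)\le13$ on which a GL earns at least $n/Z=\Omega(n/\log\log n)$.*

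*Proof.* For $o=(j,k)$, set $x_o=x_{jk}:=(2n)^{(k-1)n+j}$. These prices are distinct powers of $2n$. Buyer type $(o,s)$ has probability $1/(mx_o)$ and valuation
$$x_o\,1_{F_{os}\cup\{j\}}.$$
The probabilities sum to less than one, and the remainder goes to valuation zero.

*The lottery.* Use the GL given by these prices and Lemma 5. The list of type $(o,s)$ contains only offers for items in $F_{os}\cup\{j\}$, and it contains $(j,x_o)$. That offer receives probability at least $1/(KZ)$. Each of the $nKm$ types therefore contributes at least $1/(mKZ)$ to the revenue, for a total of $n/Z$. As $m=O(\log^2n)$, we have $Z=O(\log\log n)$.

*Posted prices.* Fix $q$ and rank the items by increasing price. A type that pays a positive amount pays the price of the first item in its set $F_{os}\cup\{j\}$. Attribute the type to that item.

For an item $i$ with some attributed type, let $o(i)$ index the least $x_o\ge q_i$. The types attributed to $i$ with $x_o>x_{o(i)}$ contribute at most $\sum_{l\ge1}(2n)^{-l}\le1/n$. Over all items this is at most 1.

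Every other type attributed to $i$ has the form $(o(i),s)$ and contributes at most $1/m$. For the first-ranked item these contribute at most 1.

Group the other items by rank into blocks $(b,2b]$, where $b=1,2,4,\dots$ and $b<n$. For a given block, let $A$ be the first $b$ items. Let $B\subseteq O$ be a set of size $b$ containing every $o(i)$ from the block. A type attributed to the block has $F_{os}\cap A=\emptyset$. By Lemma 4(b), the block contributes at most $3b2^{-b/2}+\ell/m$.

The sum of $3b2^{-b/2}$ over powers of two is less than 10, and there are at most $m/\ell$ blocks. The total revenue is at most $1+1+10+1=13$. □

### 4.2 Bounded Valuations

Theorem 4 uses a very wide range of values. When the range is fixed instead of $n$, we can find the exact gain. We use polynomial curves over a finite field, which also appear in the buy-many lower bound of [3]. Here their role is to have low rank while looking random to posted prices.

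**Lemma 6** *Let $X>0$ have finite support and let $\epsilon>0$. There are an $n$ and a distribution $D$ of valuations $X1_S$, with $S$ a random nonempty set that may depend on $X$, such that $\mathrm{Price}(D)\le R(X)+\epsilon$ and a GL earns at least $(1-\epsilon)\mathbb EX$.*

*Proof.* Let $X$ take values $x_1<\dots<x_N$. Choose an integer $\tau\ge2$, and put $h:=\tau^2$ and $d:=h^2$. Take a finite field $\mathbb F$ with $|\mathbb F|\ge\max\{N(d+h),\tau dh\}$, and disjoint subsets $C_1,\dots,C_N\subseteq\mathbb F$ of size $d+h$.

The items are the pairs $(\alpha,\beta)$ with $\alpha\in\bigcup_kC_k$ and $\beta\in\mathbb F$. An item with $\alpha\in C_k$ has the single price $x_k$. Associate with each item the vector $(\alpha^r\beta^s)_{0\le r,s<h}\in\mathbb F^d$. Let $G(1_A)$ be the rank of the vectors of $A$, divided by $d$. Rank is monotone and submodular, so (2) holds with $K=1$.

Given $X=x_k$, let $S:=\{(\alpha,\phi(\alpha)):\alpha\in\bigcup_lC_l\}$. On $C_1\cup\dots\cup C_{k-1}$, the function $\phi$ is a uniformly random polynomial of degree less than $\tau$. Its other values are independent and uniform. For every $k$, the values of $\phi$ are uniform and $\tau$-wise independent.

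*The lottery.* The buyer first lists the items of $S$ that cost less than $x_k$. On these items, each coordinate $\alpha^r\phi(\alpha)^s$ is a polynomial in $\alpha$ of degree less than $\tau h$. So their rank is at most $\tau h=d/\tau$.

The items of $S$ that cost $x_k$ come next. We claim that they have rank $d$ with probability at least $1-1/\tau$. Reveal them one at a time. While fewer than $d$ have been revealed, some nonzero polynomial $P(\alpha,\beta)$, of degree less than $h$ in each variable, vanishes on all of them. Fewer than $h$ values of $\alpha$ make $P(\alpha,\cdot)$ the zero polynomial. So we can choose an unrevealed $\alpha\in C_k$ for which it is nonzero. The new item increases the rank unless $\phi(\alpha)$ is a root, which has probability at most $h/|\mathbb F|$. A union bound over $d$ steps proves the claim.

Hence the buyer pays $x_k$ with probability at least $(1-1/\tau)^2$.

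*Posted prices.* We first show that, for every set $A$ of items, $\mathbb P(S\cap A=\emptyset\mid X=x_k)$ varies with $k$ by at most $6/\tau$. This is a standard use of limited independence [14]. The events $(\alpha,\phi(\alpha))\in A$ are $\tau$-wise independent, and their probabilities do not depend on $k$. Let $\sigma$ be the sum of those probabilities.

If $\sigma\ge\tau/6$, Chebyshev's inequality bounds the probability that none occurs by $1/\sigma\le6/\tau$. Otherwise, that probability lies between the inclusion–exclusion sums truncated at orders $\tau-1$ and $\tau$. These sums do not depend on $k$, and they differ by at most $\sigma^\tau/\tau!\le2^{-\tau}\le6/\tau$.

Now fix prices $q$ and let $Y:=\min_{i\in S}q_i$. The buyer pays at most $Y$ if $Y\le X$, and nothing otherwise. Given $X=x_k$, the expected payment is therefore at most
$$\int_0^{x_k}\big[\mathbb P(Y>y\mid X=x_k)-\mathbb P(Y>x_k\mid X=x_k)\big]\,dy.$$
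Let $Y'$ be independent of $X$, with the law of $Y$ given $X=x_1$. Each event $Y>y$ has the form $S\cap A=\emptyset$. So replacing $Y$ by $Y'$ changes the integral by at most $12x_k/\tau$. An independent random price earns at most $R(X)$, whence
$$\mathrm{Price}(D)\le R(X)+12\,\mathbb EX/\tau.$$
Take $\tau$ large. □

**Theorem 5** *Let $H\ge1$. Over all $n$ and all $D$ with $\max_iv_i\in[1,H]$ almost surely, the supremum of $\mathrm{RP}(D)/\mathrm{Price}(D)$ is $1+\ln H$.*

*Proof.* Let $X:=\max_iv_i$, so $R(X)\ge1$. By IR and (1),
$$\mathrm{RP}(D)\le\mathbb EX=1+\int_1^H\mathbb P(X\ge y)\,dy\le(1+\ln H)\,\mathrm{Price}(D).$$
Conversely, let $X$ take the values $H^{k/N}$ for $k=0,\dots,N$, with $\mathbb P(X\ge H^{k/N})=H^{-k/N}$. Then $R(X)=1$, and $\mathbb EX=1+N(1-H^{-1/N})$ tends to $1+\ln H$. Apply Lemma 6. □

## 5 OPTIMAL RISK-PROOF LEARNING

We return to the learning problem of [1], with revenue as the objective and $T$ distinct buyers. Their valuations $v^1,\dots,v^T$ are iid given a parameter over which the seller has a prior. To avoid measurability questions, we take them to lie in a bounded countable set. Mechanisms must still be risk-proof on all of $\mathbb R_+^n$, and revenue is evaluated under truthful reports. Let $D_t$ be the conditional law of $v^t$ given $v^1,\dots,v^{t-1}$.

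The argument for HM in [1] applies once its quadratic perturbation is replaced by a Becker–DeGroot–Marschak random price [15].

**Theorem 6** *In this setting, the suprema of expected revenue over policies that post risk-proof mechanisms, and over policies that post SPEs, are respectively*
$$J_{\mathrm{RP}}=\sum_{t=1}^T\mathbb E\,\mathrm{RP}(D_t),\qquad J_{\mathrm{SPE}}=\sum_{t=1}^T\mathbb E\,\mathrm{Price}(D_t).$$
*Both are approached by policies under which truth is the unique best report for every attitude.*

*Proof.* The mechanism at time $t$ depends only on earlier valuations and independent randomness. This gives both upper bounds.

Define a *probe* that draws a uniform item $i$ and an independent exponential price $Q$, and sells $i$ at price $Q$ exactly when its reported value is at least $Q$. A false report never improves the realized surplus. If $v'_i\ne v_i$, it strictly lowers the surplus whenever $i$ is drawn and $Q$ falls strictly between the two values.

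At time $t$, run the probe with probability $\kappa$. Otherwise run a mechanism from the relevant class that is within $\kappa$ of optimal for $D_t$. The mixture stays in the class, and truth is strictly optimal. So the seller observes every valuation and knows $D_t$. Let $\kappa\to0$. □

By Theorem 1, $J_{\mathrm{RP}}\le nJ_{\mathrm{SPE}}$ for every such prior and horizon. By Theorem 2, with two items no risk-proof policy with nonnegative payments exceeds $J_{\mathrm{SPE}}$. Priors concentrated on one distribution inherit the gains of Theorems 4 and 5, as well as the unbounded loss relative to HM.

## 6 CONCLUSIONS

The two uses of lotteries in [1] respond differently to unknown risk attitudes. Valuations can still be elicited at vanishing cost. The revenue gain over prices, however, falls from unbounded to between $\Omega(n/\log\log n)$ and $n$ in the worst case. For highest values in $[1,H]$ and arbitrarily many items, its supremum is exactly $1+\ln H$.

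It remains open whether the factor $\log\log n$ can be removed. Our upper bounds concern mechanisms in which buyers with the same valuation are treated alike. We have not bounded the revenue of menus that also sort buyers by risk attitude.

## References

[1] C. R. Dance and O. Zoeter. Optimal and robust price experimentation: Learning by lottery. In *14th AISTATS*, 2011.

[2] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[3] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing randomized allocations. In *21st SODA*, 2010. Theorem numbers refer to arXiv:0904.2400.

[4] S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *J. Economic Theory*, 183, 2019.

[5] S. Dughmi and Y. Peres. Mechanisms for risk averse agents, without loss. arXiv:1206.2957, 2012.

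[6] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3), 1977.

[7] M. Hoefer, T. Kesselheim, and B. Vöcking. Truthfulness and stochastic dominance with monetary transfers. *ACM Trans. Economics and Computation*, 4(2), 2016.

[8] L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *J. Political Economy*, 128(5), 2020.

[9] Y. Azrieli, C. P. Chambers, and P. J. Healy. Incentives in experiments with objective lotteries. *Experimental Economics*, 23, 2020.

[10] S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. In *20th EC*, 2019.

[11] R. Ben-Moshe, S. Hart, and N. Nisan. Monotonic mechanisms for selling multiple goods. arXiv:2210.17150, 2022.

[12] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[13] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 40(6), 2011.

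[14] G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Approximations of general independent distributions. In *24th STOC*, 1992.

[15] G. M. Becker, M. H. DeGroot, and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 9(3), 1964.
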